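\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ESF}{\mathrm{ESF}}
\newcommand{\Po}{\mathrm{Po}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A short proof of the phase transition\\ for birth-and-death P\'olya urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
The birth-and-death P\'olya urn of De Blasi, Ruggiero and Walker is a Markov chain on allelic partitions in which a parameter $\beta\in(0,1]$ balances additions against removals. We derive its long-run behaviour from one identity for the Ewens weights. If the urn starts empty, its law at every time is a mixture of Ewens sampling formulas. For $\beta\ge1/2$, a comparison with simple random walk then gives convergence of the allelic counts to independent Poisson variables. For $\beta<1/2$, the convergence originally asserted fails, because the chain has period two. We prove that the laws at even and at odd times converge in total variation to two different limits, whose average is the asserted one. We also find the limits from an arbitrary finite initial partition.
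\end{minipage}
\end{center}

\section{Introduction and outline of the results}

The P\'olya urn of \citet{BM73} builds a sample one item at a time. Given $\lambda>0$ and $n$ items grouped into blocks by type, the next item opens a new block with probability $\lambda/(\lambda+n)$ and joins a given block of size $i$ with probability $i/(\lambda+n)$. The sample is summarised by its allelic partition $m=(m_1,m_2,\ldots)$, where $m_i$ counts the blocks of size $i$. Write $|m|=\sum_{i\ge1}im_i$ for the sample size, and set
\[
\A_n=\{m\in\Z_+^\infty:|m|=n\},\qquad \A=\bigcup_{n\ge0}\A_n .
\]
After $n$ draws the partition follows the sampling formula of \citet{E72}, the probability distribution on $\A_n$ given by
\begin{equation}\label{ESF}
\ESF_n(m)=\frac{w(m)}{W_n},\qquad
w(m)=\prod_{i\ge1}\frac{(\lambda/i)^{m_i}}{m_i!},\qquad
W_n=\sum_{m\in\A_n}w(m).
\end{equation}

\citet{DRW15} allowed items to leave the sample as well. For $\beta\in(0,1]$, their birth-and-death P\'olya urn is the Markov chain $M(h)=(Z_1(h),Z_2(h),\ldots)$, $h\in\Z_+$, on $\A$ with transition probabilities
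\begin{equation}\label{transitions}
p(m'|m)=\frac{1}{\beta\lambda+|m|}\times
\begin{cases}
\beta\lambda, & m'=m+e_1,\\
\beta im_i, & m'=m-e_i+e_{i+1},\quad i\ge1,\\
(1-\beta)im_i, & m'=m-e_i+e_{i-1},\quad i\ge1.
\end{cases}
\end{equation}
Here $e_i$ is the $i$th unit vector and $e_0=0$. As in their paper, the urn starts empty unless otherwise stated. Their main result, Theorem 3.2, asserts that $M(h)$ converges in distribution, in the sense of finite-dimensional marginals, with a phase transition at $\beta=1/2$. For $\beta\ge1/2$ the limiting counts are independent Poisson variables with means $\lambda/i$. For $\beta<1/2$ the stated limit is
\begin{equation}\label{pi}
\pi(m)=\frac{\beta\lambda+|m|}{\beta\lambda+\beta\lambda/(1-2\beta)}
\prod_{i\ge1}\Po(m_i;\lambda q^i/i),\qquad q=\frac{\beta}{1-\beta},
\end{equation}
where $\Po(\cdot\,;\theta)$ denotes the Poisson distribution with mean $\theta$. Their argument introduces two families of auxiliary chains, solves a tridiagonal linear system, embeds one family in the other at stopping times, and interchanges the limits in time and in a truncation level.

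We give a direct proof that needs none of these steps. For $\beta\ge1/2$ we obtain the theorem exactly as stated. For $\beta<1/2$ the statement is false and has to be corrected. Each transition changes the sample size by one, so $|M(h)|$ has the parity of $h$, and we show that not even $Z_1(h)$ converges in distribution. What holds is that the laws of $M(2h)$ and $M(2h+1)$ converge in total variation to $\pi$ conditioned on an even and on an odd sample size, respectively. Thus $\pi$ is the limit of the average of two consecutive laws.

The proof rests on the fact that additions and removals are in detailed balance for the weights $w$. When $\beta<1/2$, this makes $\pi$ reversible, and the convergence theorem for Markov chains applies to the two-step chain. For every $\beta$, it also shows that $M(h)$ is an Ewens partition of random size. When $\beta\ge1/2$, the only further fact needed about the dynamics is then that this size tends to infinity in probability. The critical value $\beta=1/2$ needs no separate treatment.

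The ingredients are classical, and our contribution is to combine them for this chain. That additions and uniform removals preserve the Ewens family can be found in \citet{H84} and \citet{K78}, and underlies the up-down chains of \citet{P09}. \citet{CDD07} used these two properties, in an induction like that of Proposition \ref{prop:mixture}, for an urn with a different removal schedule. The Poisson limit of $\ESF_n$, which is the case $\beta=1$, is Theorem 1 of \citet{ABT92}. We do not assume it, and include its standard derivation from the moment formula of \citet{W74}. The time reversal in Lemma \ref{lem:size} is that of \citet{L52}. The reversibility of $\pi$, which we also rederive, is Theorem 3.3 of \citet{DRW15}.

The closest earlier work concerns the continuous-time birth, death and immigration process of \citet{KM67}, of which $M$ is the jump chain. Started empty, that process has independent Poisson counts at each fixed time, and an Ewens law given its size. See \citet{K75}, \citet{T89} and the account in \citet[Section 2]{GDR20}. Its limit theorem does not pass automatically to $M$, since the holding times depend on the state. Indeed, for $\beta<1/2$ its counts converge to independent variables, while those of $M$ do not converge.

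Section \ref{sec:ewens} establishes the facts we need about the Ewens weights, and Section \ref{sec:regimes} deduces the phase transition. Section \ref{sec:initial}, which the main proof does not use, treats urns that do not start empty.

\section{Additions, removals and Ewens weights}\label{sec:ewens}

We first split \eqref{transitions} into its two kinds of move. For $m,m'\in\A$ and $i\ge1$ with $m_i\ge1$, define
\[
u(m,m+e_1)=\lambda,\qquad
u(m,m-e_i+e_{i+1})=im_i,\qquad
d(m,m-e_i+e_{i-1})=im_i,
\]
and let $u(m,m')$ and $d(m,m')$ vanish otherwise. For $m\in\A_n$, the weights $u(m,\cdot)$ sum to $\lambda+n$ and the weights $d(m,\cdot)$ sum to $n$. Call a move with law $u(m,\cdot)/(\lambda+n)$ an \emph{addition} and, if $n\ge1$, a move with law $d(m,\cdot)/n$ a \emph{removal}. From any state in $\A_n$, the chain $M$ makes an addition with probability
\begin{equation}\label{bn}
b_n=\frac{\beta(\lambda+n)}{\beta\lambda+n}\ge\beta,
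\end{equation}
and a removal otherwise. In particular, $N(h)=|M(h)|$ is a Markov chain on $\Z_+$, which moves from $n$ to $n+1$ with probability $b_n$ and to $n-1$ with probability $1-b_n$. Note that $b_0=1$.

\begin{lemma}\label{lem:balance}
For $n\ge0$, $m\in\A_n$ and $m'\in\A_{n+1}$,
\begin{equation}\label{balance}
w(m)\,u(m,m')=w(m')\,d(m',m).
\end{equation}
Consequently
\begin{equation}\label{ratio}
(\lambda+n)W_n=(n+1)W_{n+1},
\end{equation}
an addition takes $\ESF_n$ to $\ESF_{n+1}$, and a removal takes $\ESF_{n+1}$ to $\ESF_n$.
\end{lemma}

\begin{proof}
The definition of $w$ gives $im_i\,w(m)=\lambda w(m-e_i)$ whenever $m_i\ge1$. Hence both sides of \eqref{balance} equal $\lambda w(m)$ if $m'=m+e_1$, and both equal $\lambda w(m-e_i)$ if $m'=m-e_i+e_{i+1}$ with $i\ge1$. In all other cases both vanish. Summing over $m$ and $m'$ gives \eqref{ratio}. Dividing \eqref{balance} by \eqref{ratio} yields
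\[
\ESF_n(m)\,\frac{u(m,m')}{\lambda+n}=\ESF_{n+1}(m')\,\frac{d(m',m)}{n+1}.
\]
Sum over $m$ to get the claim on additions, and over $m'$ to get the claim on removals.
\end{proof}

It follows that the law of the urn is determined by that of its size.

\begin{proposition}\label{prop:mixture}
Let $\beta\in(0,1]$ and $M(0)=0$. Then $M(h)$ has law $\sum_{n\ge0}\P(N(h)=n)\,\ESF_n$ for every $h\ge0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:balance}, one step of $M$ takes $\ESF_n$ to $b_n\ESF_{n+1}+(1-b_n)\ESF_{n-1}$, the second term being absent for $n=0$. Since $M(0)$ has law $\ESF_0$, the law of $M(h)$ is by induction a mixture of the $\ESF_n$. The coefficient of $\ESF_n$ is the mass that this law gives to $\A_n$.
\end{proof}

The next lemma is the Poisson limit of \citet{ABT92}, expressed through generating functions.

\begin{lemma}\label{lem:poisson}
For $k\ge1$ and $t\in[0,1]^k$, as $n\to\infty$,
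\[
G_n(t):=\sum_{m\in\A_n}\ESF_n(m)\prod_{i=1}^k(1-t_i)^{m_i}
\longrightarrow G(t):=\exp\Big\{-\sum_{i=1}^k\frac{\lambda t_i}{i}\Big\}.
\]
\end{lemma}

\begin{proof}
Regard $r\in\Z_+^k$ as an element of $\A$ by appending zeros. The product $w(m)\prod_{i\le k}\binom{m_i}{r_i}$ equals $w(r)w(m-r)$ if $m\ge r$ coordinatewise, and vanishes otherwise. Its sum over $m\in\A_n$ is therefore $w(r)W_{n-|r|}$, where $W_j=0$ for $j<0$. By the binomial theorem,
\[
G_n(t)=\sum_{r\in\Z_+^k}\frac{W_{n-|r|}}{W_n}\;w(r)\prod_{i=1}^k(-t_i)^{r_i}.
\]
By \eqref{ratio}, $W_{j-1}/W_j=j/(\lambda+j-1)$ for $j\ge1$. This tends to $1$ and never exceeds $c=\max(1,1/\lambda)$. So $W_{n-|r|}/W_n$ tends to $1$ for each $r$ and is at most $c^{|r|}$. Since $\sum_r c^{|r|}w(r)=\exp\{\sum_{i\le k}\lambda c^i/i\}$ is finite, dominated convergence gives
\[
G_n(t)\longrightarrow\sum_{r\in\Z_+^k}\prod_{i=1}^k\frac{(-\lambda t_i/i)^{r_i}}{r_i!}=G(t).\qedhere
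\]
\end{proof}

\section{The two asymptotic regimes}\label{sec:regimes}

To combine Proposition \ref{prop:mixture} with Lemma \ref{lem:poisson}, we need the sample size to be large at large times.

\begin{lemma}\label{lem:size}
If $\beta\in[1/2,1]$, then $N(h)\to\infty$ in probability, whatever the initial state in $\A$.
\end{lemma}

\begin{proof}
Let $V_1,V_2,\ldots$ be independent and uniform on $(0,1)$. Realise $N$ by letting its $h$th step be $+1$ if $V_h\le b_{N(h-1)}$ and $-1$ otherwise. Let $S$ be the simple symmetric random walk from $0$ whose $h$th step is $+1$ exactly when $V_h\le1/2$. By \eqref{bn}, each step of $N$ is at least the corresponding step of $S$. As $N\ge0$,
\[
N(h)\ge\max_{0\le j\le h}\{N(h)-N(j)\}\ge\max_{0\le j\le h}\{S(h)-S(j)\}.
\]
Reversing the order of the first $h$ steps shows that the last maximum has the law of $\max_{0\le j\le h}S(j)$. This tends to infinity almost surely, because $S$ visits every integer.
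\end{proof}

We can now prove the phase transition. For $\beta<1/2$, let $\pi_0$ and $\pi_1$ be the restrictions of $2\pi$ to the partitions of even and of odd size, respectively. The proof shows that both are probability distributions.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let $M$ have transitions \eqref{transitions} and start from $M(0)=0$. The following hold as $h\to\infty$.
\begin{enumerate}
\item[(i)] If $\beta\in(0,1/2)$, the laws of $M(2h)$ and $M(2h+1)$ converge in total variation to $\pi_0$ and $\pi_1$, respectively. Hence the average of the laws of $M(h)$ and $M(h+1)$ converges in total variation to $\pi$, while $M(h)$ does not converge in distribution.
\item[(ii)] If $\beta\in[1/2,1]$, then $(Z_1(h),Z_2(h),\ldots)$ converges in distribution to a sequence $(Z_1,Z_2,\ldots)$ of independent Poisson variables with $\E Z_i=\lambda/i$.
\end{enumerate}
\end{theorem}

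\begin{proof}
(i) Under $\prod_i\Po(\cdot\,;\lambda q^i/i)$, the size $|m|$ has finite mean $\sum_{i\ge1}\lambda q^i=\beta\lambda/(1-2\beta)$. So \eqref{pi} is a probability distribution on $\A$, and for some constant $C>0$,
\begin{equation}\label{piw}
\pi(m)=C(\beta\lambda+|m|)\,q^{|m|}\,w(m).
\end{equation}
For $m\in\A_n$ and $m'\in\A_{n+1}$, identity \eqref{balance} and $\beta=q(1-\beta)$ give
\[
\pi(m)p(m'|m)=Cq^n\beta\,w(m)u(m,m')=Cq^{n+1}(1-\beta)\,w(m')d(m',m)=\pi(m')p(m|m').
\]
Thus $\pi$ is reversible, hence invariant. Every step changes the parity of the size, so invariance forces each parity class to have $\pi$-mass $1/2$. It follows that $\pi_0$ and $\pi_1$ are invariant probability distributions for the two-step chain.

Every state leads to $0$ by removals, and every move can be undone. Hence the two-step chain is irreducible on each parity class. It is also aperiodic, since it stays put with positive probability. We now use the convergence theorem for Markov chains: an irreducible aperiodic chain $X$ on a countable set with an invariant probability distribution $\nu$ satisfies $\P(X(h)=x)\to\nu(x)$ for all $x$, from any initial law \citep[Theorem 1.8.3]{N97}. By Scheff\'e's lemma this convergence holds in total variation. Since $M(0)$ has even size and $M(1)$ has odd size, the laws of $M(2h)$ and $M(2h+1)$ tend to $\pi_0$ and $\pi_1$. These limits have average $\pi$. They are distinct, so they differ in some finite-dimensional marginal, and $M(h)$ has no limit in distribution.

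(ii) Fix $k\ge1$ and $t\in[0,1]^k$. By Lemmas \ref{lem:poisson} and \ref{lem:size}, $G_{N(h)}(t)\to G(t)$ in probability. Since $0\le G_n(t)\le1$, Proposition \ref{prop:mixture} and bounded convergence give
\begin{equation}\label{pgf}
\E\prod_{i=1}^k(1-t_i)^{Z_i(h)}=\E\,G_{N(h)}(t)\longrightarrow G(t)=\E\prod_{i=1}^k(1-t_i)^{Z_i}.
\end{equation}
By the continuity theorem for probability generating functions, $(Z_1(h),\ldots,Z_k(h))$ converges in distribution to $(Z_1,\ldots,Z_k)$. As $k$ is arbitrary, the proof is complete.
\end{proof}

The oscillation in (i) is already visible in the number of singletons. For $|z|<1$, let
\[
F(z)=\sum_{m\in\A:\,m_1=0}w(m)z^{|m|}=\exp\Big\{\lambda\sum_{i\ge2}\frac{z^i}{i}\Big\},
\qquad\text{so that}\qquad zF'(z)=\frac{\lambda z^2}{1-z}F(z).
\]
By (i) and \eqref{piw}, the difference $\P(Z_1(2h)=0)-\P(Z_1(2h+1)=0)$ converges to
\[
2C\sum_{m\in\A:\,m_1=0}(\beta\lambda+|m|)(-q)^{|m|}w(m)
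=2C\lambda\Big(\beta+\frac{q^2}{1+q}\Big)F(-q)>0.
\]
Hence $Z_1(h)$ fails to converge in distribution for every $\lambda>0$ and $\beta\in(0,1/2)$.

\section{Arbitrary initial partitions}\label{sec:initial}

\citet{DRW15} regard the empty initial state as no loss of generality. We confirm this for $\beta\ge1/2$. For $\beta<1/2$ the initial law matters through the parity of the sample size, and we determine exactly when $M(h)$ converges to $\pi$.

\begin{theorem}\label{thm:initial}
Let $M(0)$ have any law on $\A$, and put $\alpha=\P(N(0)\text{ is even})$.
\begin{enumerate}
\item[(i)] If $\beta\in(0,1/2)$, the laws of $M(2h)$ and $M(2h+1)$ converge in total variation to $\alpha\pi_0+(1-\alpha)\pi_1$ and $\alpha\pi_1+(1-\alpha)\pi_0$, respectively. Thus $M(h)$ converges in distribution if and only if $\alpha=1/2$, and the limit is then $\pi$.
\item[(ii)] If $\beta\in[1/2,1]$, the conclusion of Theorem \ref{thm:main}(ii) holds unchanged.
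\end{enumerate}
\end{theorem}

\begin{proof}
(i) The proof of Theorem \ref{thm:main}(i) shows that the two-step chain converges to $\pi_0$ from any law on the even class, and to $\pi_1$ from any law on the odd class. Condition on the parity of $N(0)$.

(ii) By bounded convergence we may assume that $M(0)$ is deterministic. Call the blocks present at time $0$ \emph{old}, and follow each of them as it grows and shrinks. Let $Y(h)=(Y_1(h),\ldots,Y_\ell(h))$ list their sizes, an emptied block keeping size $0$. Let $M'(h)$ be the allelic partition of the other blocks and $N'(h)=|M'(h)|$, so that $M'(0)=0$. At each step exactly one of the following happens: some $Y_j$ goes up by one, some $Y_j$ goes down by one, $M'$ makes an addition, or $M'$ makes a removal. The respective probabilities are
\[
\frac{\beta Y_j}{\beta\lambda+N},\qquad
\frac{(1-\beta)Y_j}{\beta\lambda+N},\qquad
\frac{\beta(\lambda+N')}{\beta\lambda+N},\qquad
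\frac{(1-\beta)N'}{\beta\lambda+N},
\]
where $N=N'+\sum_jY_j$. They depend on $M'$ only through $N'$. By Lemma \ref{lem:balance} and induction on $h$, the conditional law of $M'(h)$ given $(Y(h),N'(h))$ is therefore $\ESF_{N'(h)}$.

Since $N(h)\le N(0)+h$, the conditional probability that step $h+1$ moves $N'$ is at least $\min(1,\beta\lambda)/(\beta\lambda+N(0)+h)$. The same bound holds for each nonempty old block. These bounds have infinite sum, so almost surely $N'$ moves infinitely often and each old block keeps moving as long as it is nonempty. Observed at its own moves, $Y_j$ is a simple random walk with upward probability $\beta$, absorbed at $0$. Almost surely it is absorbed or tends to infinity, and for $\beta=1/2$ it is absorbed. Hence, for each $k$, the first $k$ counts of $M(h)$ and $M'(h)$ almost surely agree for all large $h$.

It remains to show that $N'(h)\to\infty$ in probability, for then \eqref{pgf} applies to $M'$. If $\beta=1/2$, then almost surely $N'(h)=N(h)$ for all large $h$, and Lemma \ref{lem:size} applies. If $\beta>1/2$, then $N'$, observed at its own moves, steps up from $n$ with probability $b_n\ge\beta$. It dominates a random walk with positive drift, so it tends to infinity almost surely.
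\end{proof}

\end{document}
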